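# A One-Estimate Convergence Proof for the Split Common Fixed Point Problem for Directed Operators

Claude

*Autonomous unpublished manuscript*

We give a short proof of the two convergence theorems of Censor and Segal for the split common fixed point problem. The assumptions are theirs: the spaces are Euclidean, the problem has a solution, each operator $T$ is directed with $T-I$ closed at the origin, and the step size lies in $(0,2/L)$. A single estimate, drawn from the definition of a directed operator, covers both the two-operators algorithm and the parallel algorithm. No auxiliary lemma or product space is needed.

## 1. Introduction

In this paper we simplify the convergence analysis of the algorithms that Censor and Segal [11] designed for the following problem.

**Problem 1.1 (The split common fixed point problem).** *Let $A$ be a real $M\times N$ matrix, let $U_1,\dots,U_p$ be operators on $R^N$ and let $T_1,\dots,T_r$ be operators on $R^M$. The* split common fixed point problem (SCFPP) *asks for*

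$$x^*\in\bigcap_{i=1}^p\operatorname{Fix}U_i\quad\text{with}\quad Ax^*\in\bigcap_{j=1}^r\operatorname{Fix}T_j. \tag{1}$$

For two orthogonal projections this is the split feasibility problem of Censor and Elfving [8], to which Byrne's CQ-algorithm [3] applies. Censor and Segal replaced the projections in that algorithm by directed operators $U$ and $T$, which may be discontinuous. Their iterative step is

$$u^k=x^k+\gamma A^t(T-I)(Ax^k),\qquad x^{k+1}=U(u^k), \tag{2}$$

where $0<\gamma<2/L$ and $L$ is the largest eigenvalue of $A^tA$. They proved convergence to a solution when one exists and $U-I$ and $T-I$ are closed at $0$ [11, Theorem 3.6]. Through a product space they deduced the corresponding result for a parallel algorithm with arbitrary $p$ and $r$ [11, Theorem 4.2].

Later proofs follow two routes. Moudafi [13, 14] and Cui and Wang [12], who treat wider classes of operators, estimate the moves $x^k\mapsto u^k$ and $u^k\mapsto x^{k+1}$ separately and then combine the estimates. Specialized to directed operators, this is the simplest earlier argument that we know. Wang and Xu [16] and Cegielski [4] show that the map $x^k\mapsto u^k$ inherits suitable properties from $T$, and then use results on common fixed points; see also [6].

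We estimate the whole step at once. Let $z$ be a solution, $d=x^{k+1}-x^k$ and $e=(T-I)(Ax^k)$. The definition of a directed operator, applied first to $U$ and then to $T$, gives

$$\langle d,x^{k+1}-z\rangle\le\gamma\langle e,A(x^{k+1}-z)\rangle\le\gamma\langle e,Ad-e\rangle. \tag{3}$$

Completing the square on the right yields the only estimate that the proof needs. With several operators the right-hand side becomes a sum with one term for each, so the parallel algorithm is covered at the same time.

The idea of testing at the new iterate comes from the analysis of forward-backward methods for cocoercive operators. See, e.g., Zhu and Marcotte [18] and, in particular, the transportation formula of Monteiro and Svaiter [15, Lemmas 2.8 and 5.1]. Those results do not apply here as stated, since $I-T$ need not be cocoercive. The closest computation for directed operators is Cegielski's treatment of a product of two relaxed operators on one space, which also adds the defining inequalities and completes a square; see [5, Theorem 3.8] and [7, Lemma 2.14]. Our final passage to the limit is the classical Fejér argument. Our contribution is the proof by way of (3); the convergence statements themselves are known.

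Section 2 gives the definitions. Section 3 contains the proof and the two-operators theorem, and Section 4 obtains the parallel theorem by substitution. Special cases and two variants appear in Section 5.

## 2. Directed operators

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $I$ for the identity, $A^t$ for the transpose of $A$, and $\operatorname{Fix}T=\{x\mid T(x)=x\}$. The following class is due to Bauschke and Combettes [1]. Its members are also called *cutters*.

**Definition 2.1.** An operator $T:R^n\to R^n$ is *directed* if

$$\langle T(x)-x,\,T(x)-q\rangle\le0\quad\text{for all }x\in R^n\text{ and }q\in\operatorname{Fix}T. \tag{4}$$

**Definition 2.2.** We say that $T-I$ is *closed at $0$* if $y^k\to y$ and $T(y^k)-y^k\to0$ together imply $T(y)=y$.

The identity has both properties, as does the orthogonal projection onto any nonempty closed convex set. The next standard example is used only in Section 5.

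**Example 2.3.** Let $f:R^n\to R$ be convex with $F=\{x\mid f(x)\le0\}\ne\varnothing$, and choose a subgradient $g(y)\in\partial f(y)$ for each $y$. The *subgradient projector* $\Pi$ fixes the points of $F$ and sends $y\notin F$ to $y-f(y)g(y)/\|g(y)\|^2$. For $y\notin F$ and $q\in F$,

$$\langle g(y),\Pi(y)-q\rangle=\langle g(y),y-q\rangle-f(y)\ge-f(q)\ge0,$$

so $\Pi$ is directed. Also $f(y)\le\|g(y)\|\,\|\Pi(y)-y\|$ for all $y$. Since $f$ is continuous and $g$ is bounded on bounded sets, $\Pi-I$ is closed at $0$.

## 3. The two-operators problem

We allow the correction term in (2) to be a finite sum, because this changes only the notation of the proof. The two-operators problem is the case $m=1$.

Let $U$ be an operator on $R^N$. For $j=1,\dots,m$, let $A_j$ be a real $M_j\times N$ matrix, let $S_j$ be an operator on $R^{M_j}$ and let $\gamma_j>0$. The solution set is

$$\Gamma:=\{z\in\operatorname{Fix}U\mid A_jz\in\operatorname{Fix}S_j\ \text{ for }j=1,\dots,m\}. \tag{5}$$

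**Algorithm 3.1.**

**Initialization:** *Choose any $x^0\in R^N$.*

**Iterative step:** *Given $x^k$, compute*

$$e_j^k=S_j(A_jx^k)-A_jx^k,\qquad u^k=x^k+\sum_{j=1}^m\gamma_jA_j^te_j^k,\qquad x^{k+1}=U(u^k). \tag{6}$$

**Theorem 3.2.** *Let $U,S_1,\dots,S_m$ be directed, with $U-I$ and all $S_j-I$ closed at $0$. Suppose that $\Gamma\ne\varnothing$ and that, for some $\theta<2$,*

$$\sum_{j=1}^m\gamma_j\|A_jv\|^2\le\theta\|v\|^2\quad\text{for all }v\in R^N. \tag{7}$$

*Then the iterates of Algorithm 3.1 converge to a point of $\Gamma$.*

**Proof.** Let $z\in\Gamma$ and put $d^k=x^{k+1}-x^k$. Inequality (4), for $U$ at $u^k$ and for $S_j$ at $A_jx^k$, reads

$$\Big\langle d^k-\sum_j\gamma_jA_j^te_j^k,\ x^{k+1}-z\Big\rangle\le0\qquad\text{and}\qquad\big\langle e_j^k,\ A_j(x^k-z)+e_j^k\big\rangle\le0.$$

Using these in turn, we get

$$\begin{aligned}
\langle d^k,x^{k+1}-z\rangle&\le\sum_j\gamma_j\langle e_j^k,A_j(x^{k+1}-z)\rangle\\
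&\le\sum_j\gamma_j\langle e_j^k,A_jd^k-e_j^k\rangle
=\frac14\sum_j\gamma_j\big(\|A_jd^k\|^2-\|A_jd^k-2e_j^k\|^2\big).
\end{aligned} \tag{8}$$

Hence, by (7),

$$\begin{aligned}
\|x^k-z\|^2-\|x^{k+1}-z\|^2&=\|d^k\|^2-2\langle d^k,x^{k+1}-z\rangle\\
&\ge\Big(1-\frac\theta2\Big)\|d^k\|^2+\frac12\sum_j\gamma_j\|A_jd^k-2e_j^k\|^2.
\end{aligned} \tag{9}$$

Thus $\|x^k-z\|$ is nonincreasing, and so the left-hand side of (9) tends to $0$. This forces $d^k\to0$ and then $e_j^k\to0$ for each $j$. By (6), $u^k-x^k\to0$ and $U(u^k)-u^k=d^k-(u^k-x^k)\to0$.

The bounded sequence $\{x^k\}$ has a subsequence converging to some $x^*$. Along it $u^k\to x^*$ and $A_jx^k\to A_jx^*$, so closedness at $0$ gives $x^*\in\Gamma$. We may therefore take $z=x^*$. Then $\|x^k-x^*\|$ is nonincreasing and has a subsequence tending to $0$, so $x^k\to x^*$. $\square$

The case $m=1$ is [11, Theorem 3.6].

**Corollary 3.3.** *Let $A$ be a real $M\times N$ matrix and let $L$ be the largest eigenvalue of $A^tA$. Let $U$ on $R^N$ and $T$ on $R^M$ be directed, with $U-I$ and $T-I$ closed at $0$. Suppose that $\Gamma=\{z\in\operatorname{Fix}U\mid Az\in\operatorname{Fix}T\}$ is nonempty. Then, for every $x^0$ and every $\gamma\in(0,2/L)$, the iterates (2) converge to a point of $\Gamma$.*

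**Proof.** Since $\|Av\|^2=\langle A^tAv,v\rangle\le L\|v\|^2$, condition (7) holds with $\theta=\gamma L<2$. $\square$

**Remark 3.4.** For comparison, put $e^k=(T-I)(Ax^k)$. In the setting of Corollary 3.3, the earlier direct proofs rest on the two estimates

$$\|u^k-z\|^2\le\|x^k-z\|^2-\gamma(2-\gamma L)\|e^k\|^2, \tag{10}$$

$$\|x^{k+1}-z\|^2\le\|u^k-z\|^2-\|x^{k+1}-u^k\|^2. \tag{11}$$

Each needs its own derivation, and (10) also uses the equality of the largest eigenvalues of $AA^t$ and $A^tA$. Extending (10) to several operators takes a further step: either a bound on $\|\sum_j\gamma_jA_j^te_j^k\|^2$ or a product space.

The proof above dispenses with all of this. It never considers the distance from $u^k$ to $z$, and no inner product of two different residuals arises. For one pair of operators the saving is modest, as one estimate replaces two. For families the further step disappears as well.

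## 4. The parallel algorithm for the SCFPP

We return to Problem 1.1. Fix positive weights $\alpha_1,\dots,\alpha_p$ and $\beta_1,\dots,\beta_r$. Let $\lambda$ be the largest eigenvalue of $A^tA$, and now put $L=\sum_{i=1}^p\alpha_i+\lambda\sum_{j=1}^r\beta_j$.

**Algorithm 4.1 ([11]).**

**Initialization:** *Choose any $x^0\in R^N$ and any $\gamma\in(0,2/L)$.*

**Iterative step:** *Given $x^k$, compute*

$$x^{k+1}=x^k+\gamma\sum_{i=1}^p\alpha_i(U_i-I)(x^k)+\gamma\sum_{j=1}^r\beta_jA^t(T_j-I)(Ax^k). \tag{12}$$

The next statement is [11, Theorem 4.2].

**Theorem 4.2.** *Suppose that Problem 1.1 has a solution, that all $U_i$ and $T_j$ are directed, and that all $U_i-I$ and $T_j-I$ are closed at $0$. Then the iterates of Algorithm 4.1 converge to a solution of Problem 1.1.*

**Proof.** In Theorem 3.2 take $U=I$ and $m=p+r$, with

$$(S_i,A_i,\gamma_i)=(U_i,I,\gamma\alpha_i)\quad(i\le p),\qquad(S_{p+j},A_{p+j},\gamma_{p+j})=(T_j,A,\gamma\beta_j)\quad(j\le r).$$

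Then (6) is (12), and (5) is the solution set of (1). Condition (7) holds with $\theta=\gamma L<2$, because

$$\gamma\sum_{i=1}^p\alpha_i\|v\|^2+\gamma\sum_{j=1}^r\beta_j\|Av\|^2\le\gamma L\|v\|^2.\qquad\square$$

## 5. Special cases and variants

With orthogonal projections, Corollary 3.3 and Theorem 4.2 give convergence, for consistent problems, of the CQ-algorithm [3] and of the simultaneous projection method for the multiple-sets split feasibility problem of [9]. With the operators of Example 2.3 they do the same for the subgradient methods of [17] and [10], for a fixed selection of subgradients.

The argument also gives two known extensions of the results in [11].

**Remark 5.1 (Hilbert spaces).** Let the spaces in Theorem 3.2 be real Hilbert spaces and let the $A_j$ be bounded linear operators, with adjoints in place of transposes. Require the implication in Definition 2.2 whenever $y^k\to y$ weakly and $T(y^k)-y^k\to0$ in norm.

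Estimate (9) is unchanged, and the proof shows that every weak sequential cluster point of $\{x^k\}$ lies in $\Gamma$. By [2, Theorem 5.5], if $\|x^k-z\|$ is nonincreasing for each $z$ in a nonempty set that contains all such cluster points, then $\{x^k\}$ converges weakly to a point of that set. So the iterates converge weakly to a point of $\Gamma$; compare [14, 16].

**Remark 5.2 (Longer steps).** Keep the assumptions of Theorem 3.2, but require only $\theta<4$. Fix $\tau\in(0,2-\theta/2)$ and replace the last formula in (6) by

$$x^{k+1}=x^k+\tau d^k,\qquad d^k:=U(u^k)-x^k.$$

Then (8) holds with $U(u^k)$ in place of $x^{k+1}$, and (9) becomes

$$\begin{aligned}
\|x^k-z\|^2-\|x^{k+1}-z\|^2&=\tau(2-\tau)\|d^k\|^2-2\tau\langle d^k,U(u^k)-z\rangle\\
&\ge\tau\Big(2-\tau-\frac\theta2\Big)\|d^k\|^2+\frac\tau2\sum_j\gamma_j\|A_jd^k-2e_j^k\|^2.
\end{aligned}$$

The rest of the proof applies word for word, so the iterates converge to a point of $\Gamma$. For two operators this admits every $\gamma\in(0,4/L)$, which is the range given by Cegielski's product theorem [5, Theorem 3.8].
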